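# Sharp Karhunen–Loève Rates for Random Shapes via the Smooth Euler Characteristic Transform

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meng, Wang, Crawford, and Eloyan proved that the smooth Euler characteristic transform of a random shape, restricted to one direction, has a Karhunen–Loève expansion converging uniformly in mean square. We determine the exact worst-case order of this convergence: the squared error after $L$ terms is $L^{-8/3}$. We then solve the same problem for the whole transform, which determines the shape. For shapes in $\mathbb R^d$, the worst-case unexplained variance has order $L^{-3/2}$ if $d=2$, $L^{-1}\log L$ if $d=3$, and $L^{-2/(d-1)}$ if $d\ge4$. We also find the exact orders of the eigenvalues and of the uniform error, including their dependence on the size and topological complexity of the shapes. An explicit basis, independent of the distribution, attains the optimal integrated error.

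## 1 Introduction

The smooth Euler characteristic transform (SECT) of Crawford et al. (2020) turns a shape into a continuous function of a direction and a height. Meng et al. (2024), hereafter MWCE, built a probability space for this transform and based tests for shapes on its Karhunen–Loève (KL) expansion.

This paper strengthens their KL theorem in three ways: (i) the expansion covers all directions jointly; (ii) convergence holds at an explicit rate, uniformly over all distributions of shapes; and (iii) the rates are optimal in every dimension.

### 1.1 A Motivating Question

Theorem 5.1(i) of MWCE concerns one direction $\nu^*$ and a fixed distribution. It states that

$$\lim_{L\to\infty}\ \sup_{t\in[0,T]}\mathbb E\Big[\operatorname{SECT}(\nu^*,t)-m_{\nu^*}(t)-\sum_{l\le L}\sqrt{\lambda_l}\,Z_l\,\phi_l(t)\Big]^2=0.\tag{1.1}$$

Any statistical procedure keeps finitely many terms, and Eq. (1.1) does not quantify the loss. Moreover, a single direction does not determine a shape. We therefore ask: *How much of the SECT of a random shape can its first $L$ principal components miss?*

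### 1.2 Overview of Topological Transforms and Their Approximation

Turner et al. (2014) introduced the Euler characteristic transform. Ghrist et al. (2018) and Curry et al. (2022) proved its injectivity on compact definable sets. Lipschitz dependence on the direction appears in Bernig (2007). MWCE (Theorem 3.2) showed that the SECT is a $\frac12$-Hölder map from the sphere to $H^1_0([0,T])$. Later work treats stability under perturbation (Marsh and Beers, 2026), interpolation between directions (Arya and Curry, 2025), and tests based on barcodes (Kumar and Dhar, 2026). We know of no earlier rate for the KL expansion of the SECT.

General KL rates are usually derived from smoothness (Schwab and Todor, 2006; Steinwart, 2019). The Lipschitz continuity of the SECT gives an integrated squared error $O(L^{-2/d})$ in this way. The closest sharp result is that of Siegel and Xu (2024): the ReLU dictionary has squared Kolmogorov widths of order $L^{-3/d}$. The same ReLU kernel describes the SECT of a single point. Our results show that $L^{-3/d}$ is the correct order for general shapes when $d=2$, and fails for every $d\ge3$.

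### 1.3 Overview of Results and Organization

Theorem 4.1 gives the following worst-case orders. The top right entry is the order of the quantity in Eq. (1.1).

| Setting | Eigenvalue $\lambda_L$ | Integrated squared error | Uniform mean-square error |
|---|---|---|---|
| One direction | $L^{-4}$ | $L^{-3}$ | $L^{-8/3}$ |
| All directions, $d=2$ | $L^{-5/2}$ | $L^{-3/2}$ | $L^{-5/4}$ |
| All directions, $d=3$ | $L^{-2}\log L$ | $L^{-1}\log L$ | $L^{-4/5}(\log L)^{2/5}$ |
| All directions, $d\ge4$ | $L^{-\frac{d+1}{d-1}}$ | $L^{-\frac2{d-1}}$ | $L^{-\frac{2(d+1)}{(d-1)(d+2)}}$ |

The upper bounds use a hyperbolic cross (see Dũng et al., 2018). The correct logarithm for $d=3$ comes from telescoping positive kernels, an idea adapted from Kovač (2012) and Durcik (2015). The lower bounds for $d\ge3$ use a saddle surface carrying many thin random fins. Independent local modifications of this kind are familiar from entropy bounds for convex sets (Dudley, 1974).

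Section 2 fixes the setting. Section 3 gives the approximation theorem for individual shapes, and Section 4 gives the main theorem. Section 5 draws a consequence for testing, and Section 6 discusses limitations. All proofs are in the Appendix.

## 2 Notations and Mathematical Preparations

Throughout, $d\ge2$. The letters $c,C$ denote positive constants depending only on $d$, and $a\asymp b$ means $cb\le a\le Cb$.

**Topology.** Fix an o-minimal structure containing the semialgebraic sets. For a compact definable set $K$ in the open ball $B(0,R)\subset\mathbb R^d$, put $T=2R$ and

$$K^\nu_t=\{x\in K: x\cdot\nu\le t-R\},\qquad \chi^\nu_t(K)=\chi(K^\nu_t),\qquad \nu\in\mathbb S^{d-1},\ t\in[0,T].$$

The function $(\nu,t)\mapsto\chi^\nu_t(K)$ is definable, hence Borel (van den Dries, 1998, Chapter 4). Each filtration $\{K^\nu_t\}_t$ has finite barcodes over $\mathbb Z_2$ in degrees $0,\dots,d-1$, and no bars in higher degrees (Curry et al., 2022). Infinite bars are cut at $T$.

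Following Condition 3.1 of MWCE, $\mathcal S^M_{R,d}$ is the collection of such $K$ having at most $M/d$ bars in each degree and each direction. The SECT of $K$ is

$$X_K(\nu,t)=\int_0^t\chi^\nu_\tau(K)\,d\tau-\frac tT\int_0^T\chi^\nu_\tau(K)\,d\tau .$$

The next lemma is essentially known. Part (ii) appears in the appendix of MWCE with a constant quadratic in $M$.

**Lemma 2.1.** *Let $K\in\mathcal S^M_{R,d}$.*

*(i) Outside a finite set, $t\mapsto\chi^\nu_t(K)$ is a signed sum of at most $M$ indicators of intervals.*

*(ii) $\int_0^T|\chi_t^\nu(K)-\chi_t^{\nu'}(K)|\,dt\le4MR\|\nu-\nu'\|$.*

*(iii) $|X_K(\nu,t)-X_K(\nu',t')|\le4MR\|\nu-\nu'\|+2M|t-t'|$.*

**Function Spaces.** Let $\sigma$ be the uniform probability measure on $\mathbb S^{d-1}$. An index $q\in\{1,d\}$ distinguishes two settings:

- For $q=d$, the domain is $D_d=\mathbb S^{d-1}\times[0,T]$, with measure $\sigma\otimes dt$.
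- For $q=1$, we fix an arbitrary direction $\nu^*$ and restrict $X_K$ to $D_1=\{\nu^*\}\times[0,T]$, with measure $dt$.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ for $L^2$ inner products and norms. The space of spherical harmonics of degree $k$ is $\mathcal Y_k$, and $\operatorname{pr}_k$ is the orthogonal projection onto it. The Fourier transform is $\widehat f(\zeta)=\int f(z)e^{-i\zeta\cdot z}dz$.

## 3 Approximation of the Smooth Euler Characteristic Transform

For $N>0$, define

$$V_N=\operatorname{span}\Big\{Y(\nu)\sin\frac{\pi nt}T:\ Y\in\mathcal Y_k,\ k\ge0,\ n\ge1,\ n\max(k,n)^2\le N\Big\}.$$

**Theorem 3.1.** *Every $K\in\mathcal S^M_{R,d}$ satisfies*

$$\operatorname{dist}_{L^2(D_d)}(X_K,V_N)^2\le CM^2R^3/N.$$

*For $N\ge1$, the dimension of $V_N$ is at most $CN^{2/3}$ if $d=2$, $CN\log(eN)$ if $d=3$, and $CN^{(d-1)/2}$ if $d\ge4$.*

Corollary 4.1 below shows that no other linear spaces achieve a better order.

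## 4 Karhunen–Loève Expansions of the SECT

**Probability Space.** As in MWCE, equip $\mathcal S^M_{R,d}$ with a $\sigma$-algebra making each $\chi^\nu_t$ measurable, and let $\mathbb P$ be any probability measure on it. Then $X:K\mapsto X_K$ is a process on $D_q$ with continuous paths. Let $m=\mathbb EX$.

Let $\lambda_1\ge\lambda_2\ge\dots\ge0$ be the eigenvalues of the covariance operator of $X$ on $L^2(D_q)$. For the positive eigenvalues, choose continuous orthonormal eigenfunctions $\phi_l$ and put $Z_l=\lambda_l^{-1/2}\langle X-m,\phi_l\rangle$. Terms with $\lambda_l=0$ are omitted throughout. With $\Pi_L$ the projection onto $\operatorname{span}\{\phi_l:l\le L\}$, the KL remainder is

$$\mathcal R_L=X-m-\sum_{l\le L}\sqrt{\lambda_l}\,Z_l\phi_l=(I-\Pi_L)(X-m).$$

**Sharp Rates.** Define

$$\mu_1(L)=L^{-4},\quad\mu_2(L)=L^{-5/2},\quad\mu_3(L)=L^{-2}\log(eL),\quad\mu_q(L)=L^{-\frac{q+1}{q-1}}\ \ (q\ge4).$$

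**Theorem 4.1.** *Let $d\ge2$, $q\in\{1,d\}$, $R>0$, and $M\ge3d$. For every $L\ge1$,*

$$\sup_{\mathbb P}\lambda_L\asymp M^2R^3\,\mu_q(L),\tag{4.1}$$

$$\sup_{\mathbb P}\mathbb E\|\mathcal R_L\|_2^2\asymp M^2R^3\,L\mu_q(L),\tag{4.2}$$

$$\sup_{\mathbb P}\ \sup_{z\in D_q}\mathbb E\,\mathcal R_L(z)^2\asymp M^2R^2\,\mu_q(L)^{2/(q+2)}.\tag{4.3}$$

*The upper bounds hold for every $M>0$. The lower bounds hold already among finitely supported distributions on semialgebraic shapes. All bounds hold for every choice of eigenfunctions.*

The classical link between eigenvalues and widths (Ismagilov, 1968) gives the following.

**Corollary 4.1.** *Under the same assumptions, with the infimum over subspaces $V\subset L^2(D_q)$,*

$$\inf_{\dim V\le L}\ \sup_{K\in\mathcal S^M_{R,d}}\operatorname{dist}(X_K,V)^2\asymp M^2R^3L\mu_q(L).$$

**Extremal Shapes.** Write $x=(x',x_d)$ and

$$E_K(y,s)=\chi\big(K\cap\{x'\cdot y+x_d\le s\}\big),\qquad y\in\mathbb R^{d-1},\ s\in\mathbb R.$$

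Let $d\ge3$ and $0<\varepsilon\le1/3$. For $u\in\mathcal I=[-d-1,d+1]$, define a segment and a triangular fin by

$$S_u=\{\xi e_1+ue_2-\xi ue_d:|\xi|\le1\},\qquad F_u=\operatorname{conv}\big(S_u\cup\{ue_2-\varepsilon e_d\}\big).$$

For a finite set $U\subset\mathcal I$, put

$$K_U=\bigcup_{u\in\mathcal I}S_u\ \cup\ \bigcup_{u\in U}F_u.$$

The segments sweep out a saddle. Because they rotate, fins that are far apart create bars in disjoint sets of directions.

**Lemma 4.1.** *Suppose every open interval of length $2\varepsilon$ contains at most $G$ points of $U$. Then, in each direction, $K_U$ has at most $G+2$ bars, all of degree zero. Moreover, with $\Delta=\{(p_1,p_2):-\varepsilon\le p_2<-|p_1|\}$,*

$$E_{F_u}(y,s)-E_{S_u}(y,s)=\mathbf 1_\Delta(y_1-u,\ s-uy_2).\tag{4.4}$$

## 5 Testing Hypotheses on Shapes

MWCE test the equality of two mean SECTs through finitely many KL coefficients in one direction, assuming equal covariances. The next result bounds what such a truncation can overlook. It covers all directions and allows unequal covariances.

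**Corollary 5.1.** *Let $\mathbb P^{(1)},\mathbb P^{(2)}$ be distributions on $\mathcal S^M_{R,d}$ with mean SECTs $m^{(1)},m^{(2)}$. Form $\Pi_L$ from $\frac12(\mathbb P^{(1)}+\mathbb P^{(2)})$, and put $h=(I-\Pi_L)(m^{(1)}-m^{(2)})$. Then*

$$\|h\|_2^2\le CM^2R^3\mu_q(L),\qquad\sup_{D_q}h^2\le CM^2R^2\mu_q(L)^{2/(q+2)}.$$

For example, let $d=3$ and fix $M$ and $R$. If two populations have the same first $L$ mean scores, their mean SECTs differ by $O(L^{-1}\sqrt{\log L})$ in $L^2(D_3)$.

## 6 Conclusions and Discussions

We have determined the worst-case KL rates on the sample space of MWCE up to constants depending only on $d$. The extremal distributions are allowed to depend on $L$, and a particular distribution may converge faster.

Three questions remain open here. First, our extremal shapes for $d\ge3$ are not manifolds, and we have not determined the rates for smooth surfaces. Second, Eq. (4.3), like Eq. (1.1), has the supremum outside the expectation, so it does not give the order of $\mathbb E\sup_z\mathcal R_L(z)^2$. Third, our results concern population eigenfunctions and do not include the error of estimating them.

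## Appendix A: Proofs

Dilating $K$ and $R$ by $\rho$ gives $X_{\rho K}(\nu,\rho t)=\rho X_K(\nu,t)$. Eigenvalues and squared $L^2$ norms are multiplied by $\rho^3$, and squared pointwise values by $\rho^2$. We may therefore choose $R$ freely. By rotation, we may also take $\nu^*=e_d$.

### A.1 Proof of Lemma 2.1

Away from the endpoints of bars, $\chi^\nu_t(K)$ is the alternating count of the bars containing $t$. This gives (i).

On $K$, the height functions of $\nu$ and $\nu'$ differ by at most $\delta=R\|\nu-\nu'\|$. By the stability theorem (Cohen-Steiner et al., 2007), their barcodes admit a partial matching in each degree such that matched endpoints differ by at most $\delta$ and unmatched bars have length at most $2\delta$. Each matched pair or unmatched bar contributes at most $2\delta$ to the integral. There are at most $2M$ of these, which gives (ii).

Finally, $|\partial_tX_K|\le2M$, and $X_K(\nu,t)=\int_0^T(\mathbf 1_{\tau\le t}-t/T)\chi^\nu_\tau(K)\,d\tau$. The kernel is bounded by one, so (ii) gives (iii). ∎

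### A.2 Proof of Theorem 3.1

Take $T=\pi$.

**Lemma A.1.** *Let $f$ be a bounded real Borel function on $D_d$ with $\int_0^\pi|f(\nu,t)|\,dt\le\Lambda$ for every $\nu$. Put $f_n(\nu)=\int_0^\pi f(\nu,t)\cos(nt)\,dt$. For any $b_0\ge b_1\ge\dots\ge1$,*

$$\sum_{i\ge0}\frac1{b_i}\sum_{2^i\le k<2^{i+1}}\ \sum_{1\le n\le b_i}\|\operatorname{pr}_kf_n\|_2^2\le C\Lambda^2.$$

*Proof.* Splitting $f$ into positive and negative parts, we may assume $f\ge0$.

For $0<r<1$, the Poisson kernel $P_r(\nu,\nu')=(1-r^2)\|r\nu-\nu'\|^{-d}$ is positive and acts on $\mathcal Y_k$ as multiplication by $r^k$. For $b\ge1$, Poisson summation gives

$$\kappa_b(t):=\sum_{j\in\mathbb Z}e^{-b^2(t+2\pi j)^2}=\frac1{2\sqrt\pi\,b}\sum_{n\in\mathbb Z}e^{-n^2/(4b^2)}\cos(nt).$$

Consequently,

$$\begin{aligned}\mathcal E(r,b)&:=\frac1b\sum_{k\ge0}\sum_{n\in\mathbb Z}r^ke^{-n^2/(4b^2)}\|\operatorname{pr}_kf_n\|_2^2\\&=\sqrt\pi\iint_{D_d\times D_d}P_r(\nu,\nu')\,[\kappa_b(t-t')+\kappa_b(t+t')]\,f(\nu,t)f(\nu',t').\end{aligned}$$

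The second expression shows that $\mathcal E$ is nonincreasing in $b$, and that $0\le\mathcal E\le2\sqrt\pi\|\kappa_1\|_\infty\Lambda^2$.

Let $r_i=\exp(-2^{-i})$. Then $r_{i+1}^k-r_i^k\ge0$ for all $k$, and this difference is at least $1/5$ for $2^i\le k<2^{i+1}$. Monotonicity in $b$ and the first expression give

$$\begin{aligned}\mathcal E(r_{i+1},b_{i+1})-\mathcal E(r_i,b_i)&\ge\mathcal E(r_{i+1},b_i)-\mathcal E(r_i,b_i)\\&\ge\frac{e^{-1/4}}{5b_i}\sum_{2^i\le k<2^{i+1}}\sum_{1\le n\le b_i}\|\operatorname{pr}_kf_n\|_2^2.\end{aligned}$$

The left side telescopes when summed over $i$. ∎

*Proof of Theorem 3.1.* Put $g_n(\nu)=\int_0^\pi\chi^\nu_t(K)\cos(nt)\,dt$ and $\Gamma_{k,n}=\|\operatorname{pr}_kg_n\|_2^2$. Integration by parts gives $\int_0^\pi X_K\sin(nt)\,dt=g_n/n$. Hence

$$\operatorname{dist}(X_K,V_N)^2=\frac2\pi\sum_{n\max(k,n)^2>N}\frac{\Gamma_{k,n}}{n^2}.\tag{A.1}$$

Lemma 2.1(i) gives

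$$|g_n(\nu)|\le2M/n.\tag{A.2}$$

So the terms of Eq. (A.1) with $n^3>N$ contribute at most $CM^2/N$.

Let $O_h$ be rotation by the angle $h$ in a coordinate plane, and let $\Omega$ be the vector field generating it. By Lemma 2.1(ii), Lemma A.1 applies to $f=(\chi_t^{O_h\nu}-\chi^\nu_t)/h$ with $\Lambda=2\pi M$. Rotations commute with $\operatorname{pr}_k$, so $\operatorname{pr}_kf_n\to\Omega\operatorname{pr}_kg_n$ as $h\to0$. Summing over the coordinate planes,

$$\sum_\Omega\|\Omega Y\|_2^2=k(k+d-2)\|Y\|_2^2\qquad(Y\in\mathcal Y_k).$$

Fatou's lemma now gives, for every nonincreasing sequence $b_i\ge1$,

$$\sum_{i\ge0}\frac{4^i}{b_i}\sum_{2^i\le k<2^{i+1}}\sum_{1\le n\le b_i}\Gamma_{k,n}\le CM^2.\tag{A.3}$$

Each remaining term of Eq. (A.1) has $nk^2>N$. If $2^i\le k<2^{i+1}$, then $n\ge B_i:=\max(1,N4^{-i-1})$. Choose $j\ge1$ with $2^{j-1}B_i\le n<2^jB_i$. Since $4^iB_i\ge N/4$,

$$\frac1{n^2}\le\frac{4}{4^jB_i^2}\le\frac{16}{2^jN}\cdot\frac{4^i}{2^jB_i}.$$

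Apply Eq. (A.3) with $b_i=2^jB_i$ and sum over $j$. The remaining terms also contribute at most $CM^2/N$.

Finally, $\dim V_N\le C\sum_{n\le N^{1/3}}(N/n)^{(d-1)/2}$, which gives the three dimension bounds. ∎

### A.3 Proof of Lemma 4.1

Fix $\nu$. The minimum of $x\cdot\nu$ on $S_u$ is

$$\ell(u)=u\nu_2-|\nu_1-u\nu_d|,$$

a concave function of $u$. The apex of $F_u$ has height $u\nu_2-\varepsilon\nu_d$.

Call $u\in U$ *active* if this height is less than $\ell(u)$. This requires $\nu_d>0$ and $|u-\nu_1/\nu_d|<\varepsilon$, so at most $G$ points are active.

The projection $x\mapsto x_2$ maps $K_U\cap\{x\cdot\nu\le h\}$ onto

$$\mathcal I_h=\{u\in\mathcal I:\ell(u)\le h\}\cup\{u\text{ active}:u\nu_2-\varepsilon\nu_d\le h\},$$

and its fibers are convex. By the Vietoris–Begle theorem, a continuous surjection between compact triangulable spaces with contractible compact convex fibers induces isomorphisms on $\mathbb Z_2$-homology. These isomorphisms commute with inclusions. So $K_U$ has the same barcodes as the filtration $\{\mathcal I_h\}$.

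The sets $\mathcal I_h\subset\mathbb R$ have no higher homology. By concavity, each of their components contains an endpoint of $\mathcal I$ or an active point. The degree-zero persistence module is thus generated by at most $G+2$ elements, so it has at most $G+2$ bars.

Both $F_u$ and $S_u$ are convex. Hence $E_{F_u}-E_{S_u}$ is the indicator of

$$uy_2-\varepsilon\le s<uy_2-|y_1-u|,$$

which is Eq. (4.4). ∎

### A.4 Upper Bounds in Eqs. (4.1) and (4.2)

There is a subspace $V$ with $\dim V\le L$ such that

$$\sup_K\operatorname{dist}(X_K,V)^2\le CM^2R^3L\mu_q(L).\tag{A.4}$$

For $q=d$, use Theorem 3.1 with $N=c/(L\mu_d(L))$, noting that $V_N=\{0\}$ if $N<1$. For $q=1$, use the first $L$ sines and Eq. (A.2).

For every subspace $V$ of dimension at most $L$, the optimality of principal components gives

$$\mathbb E\|\mathcal R_L\|_2^2=\sum_{l>L}\lambda_l\le\mathbb E\operatorname{dist}(X-m,V)^2\le\mathbb E\operatorname{dist}(X,V)^2.\tag{A.5}$$

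This proves the upper bound in Eq. (4.2). The upper bound in Eq. (4.1) follows from $\lambda_1\le CM^2R^3$ and $\frac L2\lambda_L\le\sum_{l>\lfloor L/2\rfloor}\lambda_l$. ∎

### A.5 Two Lemmas for the Lower Bounds

From now on, $R=10d$ and $G=\lfloor M/d\rfloor-2$. Since $M\ge3d$, we have $G\ge M/(4d)$.

Let $\mathcal X$ be the closure in $C(D_q)$ of the SECTs of semialgebraic shapes in $\mathcal S^M_{R,d}$. It is compact by Lemma 2.1(iii). It contains $GX_{\{x\}}$ for each $x\in B(0,R)$, as one sees by letting $G$ distinct points tend to $x$.

Let $\mathcal T$ be the space of real Lipschitz functions $\Psi(y,s)$ on $\mathbb R^{q-1}\times\mathbb R$ that vanish outside $[0,1]^q$ and satisfy $\int\Psi(y,s)\,ds=0$ for every $y$. For $q=1$, we set $y=0$ and omit integration in $y$.

With $[y]=\sqrt{1+\|y\|^2}$, use the coordinates

$$\nu=(y,1)/[y],\qquad t=R+s/[y].$$

On $[0,1]^q$, the measure of $D_q$ has a density $\varpi(y)\asymp1$. To $\Psi\in\mathcal T$ associate the function $\psi=-[y]\,\varpi(y)^{-1}\partial_s\Psi$ on $D_q$, extended by zero.

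In these coordinates, $[y]\,\partial_sX_K$ equals $E_K$ minus a function of $y$. Integration by parts therefore gives

$$\langle X_K,\psi\rangle=\int E_K\Psi\,dy\,ds,\qquad\|\psi\|_2\asymp\|\partial_s\Psi\|_2.\tag{A.6}$$

The map $\Psi\mapsto\psi$ is linear and injective.

**Lemma A.2.** *Let $Y$ be a random element of $\mathcal X$, and let $\theta>0$. Suppose that*

$$\mathbb E\langle Y,\psi\rangle^2\ge\theta\|\partial_s\Psi\|_2^2$$

*on a subspace of $\mathcal T$ of dimension greater than $L$. Then some finitely supported distribution on semialgebraic shapes in $\mathcal S^M_{R,d}$ has $\lambda_L\ge c\theta$.*

*Proof.* Impose the linear condition $\langle\mathbb EY,\psi\rangle=0$. This leaves an $L$-dimensional space on which $\operatorname{Var}\langle Y,\psi\rangle\ge c\theta\|\psi\|_2^2$.

Choose a finite $\eta$-net of $\mathcal X$ in $L^2$ consisting of SECTs of semialgebraic shapes. Replace $Y$ by its first nearest point in the net. The standard deviation of $\langle Y,\psi\rangle$ changes by at most $\eta\|\psi\|_2$. Take $\eta$ small and apply the Courant–Fischer principle. ∎

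**Lemma A.3.** *Let $q=d\ge3$ and $N\ge1$. There is a random element $Y_N$ of $\mathcal X$ such that, for all $\Psi\in\mathcal T$,*

$$\mathbb E\langle Y_N,\psi\rangle^2\ge cM^2N^{-d-1}\int_{\|\zeta\|\le N}|\widehat\Psi(\zeta)|^2d\zeta.$$

*Proof.* **Step 1: the random shape.** Let $\varepsilon=1/(3N)$. Choose the following independently and uniformly:

- an offset $v\in[0,3\varepsilon)$;
- an orthogonal matrix $O\in\mathrm O(d-1)$;
- a vector $a\in\mathbb R^{d-1}$ with $\|a\|\le d+1$;
- a number $w\in[-d-1,d+1]$.

Put $U_0=(v+3\varepsilon\mathbb Z)\cap[-d,d]$, and let $\mathsf A$ be the rigid motion $\mathsf A(x',x_d)=(Ox'+a,\ x_d+w)$. With independent fair bits $\beta_u\in\{0,1\}$, define

$$Y_N=X_{\mathsf AK_\emptyset}+G\sum_{u\in U_0}\beta_u\,(X_{\mathsf AF_u}-X_{\mathsf AS_u}).$$

Each transform here depends continuously on $(\mathsf A,u)$. For the convex sets this holds because their Euler curves are determined by their minimal heights. For $K_\emptyset$ it follows from Lemma 2.1(i) and (ii). Thus $Y_N$ is measurable.

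To see that $Y_N\in\mathcal X$, replace each $u$ with $\beta_u=1$ by $G$ distinct points of $[u,u+\eta]$, where $\eta<\varepsilon$. The resulting set $U$ satisfies the hypothesis of Lemma 4.1. Also $\mathsf AK_U\subset B(0,4(d+1))$, so $\mathsf AK_U\in\mathcal S^M_{R,d}$.

The fins are disjoint and $F_u\cap K_\emptyset=S_u$. Additivity of $\chi$ gives

$$X_{\mathsf AK_U}=X_{\mathsf AK_\emptyset}+\sum_{u\in U}(X_{\mathsf AF_u}-X_{\mathsf AS_u}),$$

which tends to $Y_N$ as $\eta\to0$.

**Step 2: the variance.** For $\omega\in\mathbb S^{d-2}$, define

$$H(\omega,a,u,w)=\int\mathbf 1_\Delta(y\cdot\omega-u,\ s-w-a\cdot y)\,\Psi(y,s)\,dy\,ds.$$

We have $E_{\mathsf AK}(y,s)=E_K(O^\top y,\ s-w-a\cdot y)$. By Eqs. (4.4) and (A.6), the coefficient of $\beta_u$ in $\langle Y_N,\psi\rangle$ is $G\,H(Oe_1,a+uOe_2,u,w)$. Taking the variance in the bits and then averaging over $v$ gives

$$\mathbb E\langle Y_N,\psi\rangle^2\ge\frac{G^2}{12\varepsilon}\int_{-d}^d\mathbb E\,H(Oe_1,a+uOe_2,u,w)^2\,du.$$

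Given $O$ and $|u|\le d$, the vector $a+uOe_2$ is uniform on a ball of radius $d+1$ containing the unit ball. For $\|a\|\le1$, the function $H(\omega,a,u,w)$ vanishes unless $|u|\le d$ and $|w|\le d+1$. Therefore

$$\mathbb E\langle Y_N,\psi\rangle^2\ge\frac{cM^2}\varepsilon\int_{\|a\|\le1}\int_{\mathbb S^{d-2}}\int_{\mathbb R^2}H^2\,du\,dw\,d\omega\,da.\tag{A.7}$$

**Step 3: Plancherel's theorem.** The Fourier transform of $H$ in $(u,w)$, evaluated at $(r,\tau)$, has modulus

$$|\widehat{\mathbf 1_\Delta}(r,\tau)|\;|\widehat\Psi(r\omega-\tau a,\tau)|.$$

The triangle $\Delta$ has area $\varepsilon^2$. For $0<r\le2N$ and $|\tau|\le N$, we have $|rp_1+\tau p_2|\le1$ on $\Delta$. Hence $|\widehat{\mathbf 1_\Delta}(r,\tau)|\ge\varepsilon^2/2$ in this range.

Put $\xi=r\omega$, so that $dr\,d\omega\ge(2N)^{2-d}d\xi$. For each $\|a\|\le1$, the inner integrals in Eq. (A.7) are at least

$$c\varepsilon^4N^{2-d}\int_{|\tau|\le N}\int_{\|\xi\|\le2N}|\widehat\Psi(\xi-\tau a,\tau)|^2d\xi\,d\tau\ \ge\ c\varepsilon^4N^{2-d}\int_{\|\zeta\|\le N}|\widehat\Psi|^2.$$

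Substituting $\varepsilon=1/(3N)$ proves the lemma. ∎

### A.6 Lower Bounds in Eqs. (4.1) and (4.2)

We apply Lemma A.2 with $\theta\ge cM^2\mu_q(L)$. Since eigenvalues decrease, it suffices to treat large $L$. For a vector $\mathbf k$ of $q$ positive integers, put

$$\Psi_{\mathbf k}(z)=\mathbf 1_{[0,1]^q}(z)\prod_{j=1}^q\sin(2\pi k_jz_j),\qquad z=(y,s).$$

These functions belong to $\mathcal T$ and are orthogonal.

**Case $q=1$.** Take $Y=GX_{\{we_d\}}$ with $w$ uniform on $[0,1]$, and let $\Psi=\sum_{k\le L+1}c_k\Psi_k$. Then

$$\langle Y,\psi\rangle=G\int_w^1\Psi\,ds=G\sum_kc_k\frac{\cos(2\pi kw)-1}{2\pi k}.$$

Its variance is $G^2\sum_kc_k^2/(8\pi^2k^2)\ge cM^2L^{-4}\|\Psi'\|_2^2$.

**Case $q=2$.** Take $Y=GX_{\{(a,w)\}}$ with $(a,w)$ uniform on $[-1,1]\times[-1,2]$. Fix a nonzero $\alpha\in C_c^\infty(0,1)$. Put $A_1=\|\alpha''\|_2/\|\alpha'\|_2$ and $A_2=\|\alpha\|_2/\|\alpha'\|_2$, and fix an integer $p\ge4A_1A_2$. For an integer $N\ge1$, consider $\Psi=\partial_s\Phi$, where

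$$\Phi(y,s)=\sum_{0\le i<N}\ \sum_{0\le j<pN}c_{ij}\,\alpha'(Ny-i)\,\alpha'(pNs-j).$$

These $\Psi$ form a subspace of $\mathcal T$ of dimension $pN^2$.

Here $\langle Y,\psi\rangle=-G\int\Phi(y,ay+w)\,dy$, and this integral vanishes for $w\notin[-1,2]$. Plancherel's theorem in $w$ and the substitution $\xi=-a\tau$ give

$$\mathbb E\langle Y,\psi\rangle^2=cG^2\int_{|\xi|\le|\tau|}|\tau|^{-1}|\widehat\Phi(\xi,\tau)|^2\,d\xi\,d\tau.$$

The summands of $\Phi$ have disjoint supports, as do their primitives in $s$. So, under the probability density proportional to $|\widehat\Phi|^2$, the means of $\xi^2$, $\tau^2$, and $\tau^{-2}$ are $(A_1N)^2$, $(A_1pN)^2$, and $(A_2/(pN))^2$. By Markov's inequality, at least a quarter of the mass lies where

$$|\xi|\le2A_1N\le\frac{pN}{2A_2}\le|\tau|\le2A_1pN.$$

Thus

$$\mathbb E\langle Y,\psi\rangle^2\ge cM^2N^{-1}\|\Phi\|_2^2\ge cM^2N^{-5}\|\partial_s\Psi\|_2^2.$$

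Take $N=\lceil\sqrt{L+1}\,\rceil$.

**Case $q=d\ge4$.** Use the span of the $\Psi_{\mathbf k}$ with $k_1,\dots,k_{d-1}\le n$ and $k_d=1$. It has dimension $n^{d-1}$. On this space,

$$\|\partial_s\Psi\|_2=2\pi\|\Psi\|_2,\qquad\|\nabla\Psi\|_2\le2\pi\sqrt d\,n\|\Psi\|_2.$$

With $N=4\pi\sqrt d\,n$, at least three quarters of $\int|\widehat\Psi|^2$ comes from $\|\zeta\|\le N$. Lemma A.3 gives $\theta=cM^2n^{-d-1}$. Take $n=\lceil(L+1)^{1/(d-1)}\rceil$.

**Case $q=3$.** For large $n$, let $\Psi=\sum c_{\mathbf k}\Psi_{\mathbf k}$, where the sum is over $k_3\|\mathbf k\|^2\le n$. This range includes all indices with $k_3\le(n/3)^{1/3}$ and $k_1,k_2\le\sqrt{n/(3k_3)}$. The space therefore has dimension at least $cn\log n$.

Put $S=\sum c_{\mathbf k}^2\|\mathbf k\|^{-4}$. Then

$$\|\Psi\|_2^2\le\|\partial_s\Psi\|_2^2\le Cn^2S.\tag{A.8}$$

Fix $\eta\in C_c^\infty((-1,2)^3)$ equal to one on $[0,1]^3$, and set

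$$\Phi(z)=\eta(z)\sum_{\mathbf k} c_{\mathbf k}\|\mathbf k\|^{-4}\prod_{j=1}^3\sin(2\pi k_jz_j).$$

Orthogonality and the product rule give $\int\Psi\Phi=S/8$ and $\|\Phi\|_{H^2(\mathbb R^3)}^2\le CS$. By the Cauchy–Schwarz inequality on the Fourier side,

$$\int(1+\|\zeta\|)^{-4}|\widehat\Psi|^2\,d\zeta\ge cS.$$

Let $J=\lceil\log_2n\rceil$. By Eq. (A.8), the region $\|\zeta\|>2^J$ contributes at most $Cn^{-2}S$ to this integral. For large $n$, it can be discarded after halving $c$.

Let $Y$ be the equal mixture of $Y_{2^0},\dots,Y_{2^J}$ from Lemma A.3. For $\|\zeta\|\le2^J$,

$$\sum_{j=0}^J2^{-4j}\mathbf 1_{\|\zeta\|\le2^j}\ge\tfrac1{16}(1+\|\zeta\|)^{-4}.$$

Hence

$$\mathbb E\langle Y,\psi\rangle^2\ge\frac{cM^2S}{J+1}\ge\frac{cM^2}{n^2\log n}\|\partial_s\Psi\|_2^2.$$

Take $n=\lceil CL/\log L\rceil$ with $C$ large. The dimension then exceeds $L$, and $\theta\ge cM^2L^{-2}\log L$.

This proves Eq. (4.1). The lower bound in Eq. (4.2) follows from $\sum_{l>L}\lambda_l\ge L\lambda_{2L}$. ∎

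### A.7 Proof of Eq. (4.3)

Put $r=\mu_q(L)^{1/(q+2)}\le1$. Give $D_q$ the metric $\|\nu-\nu'\|+|t-t'|$. For $z\in D_q$, let $\psi_z$ be the indicator of the ball of radius $r$ about $z$, normalized to have integral one. Then $\|\psi_z\|_2^2\le Cr^{-q}$.

The $Z_l$ are orthonormal in $L^2(\mathbb P)$, and

$$\sqrt{\lambda_l}\,\phi_l(z)=\mathbb E\big[Z_l\,(X(z)-m(z))\big].\tag{A.9}$$

**Upper bound.** This is a standard interpolation argument. By Eq. (A.9), $\mathcal R_L(z)$ is the projection of $X(z)-m(z)$ onto the orthogonal complement of $Z_1,\dots,Z_L$ in $L^2(\mathbb P)$. By Lemma 2.1(iii), the map $z\mapsto\mathcal R_L(z)$ is therefore $CM$-Lipschitz into $L^2(\mathbb P)$.

Also $\mathbb E\langle\mathcal R_L,\psi_z\rangle^2\le\lambda_{L+1}\|\psi_z\|_2^2$. Comparing $\mathcal R_L(z)$ with its average over the ball, and using Eq. (4.1), gives

$$\mathbb E\,\mathcal R_L(z)^2\le CM^2r^2+C\lambda_{L+1}r^{-q}\le CM^2r^2.$$

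**Lower bound, Step 1: a localized combination of shapes.** For $0<\delta\le1$ and $j\in\{1,2\}$, let $Q_j$ be the pyramid with base $[-1,1]^{d-1}\times\{0\}$ and apex $-j\delta e_d$. In the direction $\nu=(\nu',\nu_d)$, its extreme heights are

$$h_j^-=\min(-\|\nu'\|_{\ell^1},-j\delta\nu_d),\qquad h_j^+=\max(\|\nu'\|_{\ell^1},-j\delta\nu_d).$$

The sublevel set of $\partial Q_j$ at height $h$ is empty for $h<h_j^-$, contractible for $h_j^-\le h<h_j^+$, and a sphere for $h\ge h_j^+$. So $\partial Q_j$ has one bar in degree $0$ and one in degree $d-1$.

Take $G$ disjoint homothetic copies of $\partial Q_j$ about an interior point, with ratios tending to one. This shows that $GX_{\partial Q_j}\in\mathcal X$. The same holds for $\partial Q_j+3\delta e_d$.

Put $\gamma(\nu,h)=\chi^\nu_{R+h}(\partial Q_2)-\chi^\nu_{R+h}(\partial Q_1)$. Then $|\gamma|\le2$, and $\gamma$ vanishes unless $\|\nu'\|_{\ell^1}\le2\delta$ and $|h|\le2\delta$. Also $\gamma(e_d,\cdot)=\mathbf 1_{[-2\delta,-\delta)}$. Define

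$$f_0=X_{\partial Q_2}-X_{\partial Q_1}-X_{\partial Q_2+3\delta e_d}+X_{\partial Q_1+3\delta e_d}.$$

The corresponding combination of Euler curves is $\gamma(\nu,h)-\gamma(\nu,h-3\delta\nu_d)$, whose integral in $h$ is zero. Thus

$$f_0(\nu,R+h)=\int_{h-3\delta\nu_d}^h\gamma(\nu,h')\,dh'.$$

It follows that $|f_0|\le6\delta$ and that the support of $f_0$ in $D_q$ has measure at most $C\delta^q$. At $z_0=(e_d,R)$ we have $f_0(z_0)=\delta$.

Approximating the four terms of $Gf_0$ uniformly, we obtain semialgebraic $K_1,\dots,K_4\in\mathcal S^M_{R,d}$ such that $f=X_{K_1}-X_{K_2}-X_{K_3}+X_{K_4}$ satisfies

$$f(z_0)\ge G\delta/2,\qquad\|f\|_2\le CG\delta^{1+q/2}.\tag{A.10}$$

**Lower bound, Step 2: the leading eigenfunctions miss $f$.** By Section A.6, some finitely supported $\mathbb P_0$ has $\lambda_L\ge cM^2r^{q+2}$. Let $\mathbb P$ be the equal mixture of $\mathbb P_0$ and the uniform distribution on $K_1,\dots,K_4$. Its covariance operator dominates half that of $\mathbb P_0$. So $\lambda_L\ge cM^2r^{q+2}$ also under $\mathbb P$, with $c$ independent of $\delta$.

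By Eq. (A.9), $\Pi_Lf=\mathbb E[W(X-m)]$, where

$$W=\sum_{l\le L}\lambda_l^{-1/2}\langle f,\phi_l\rangle Z_l,\qquad\mathbb EW^2\le\|f\|_2^2/\lambda_L.$$

Thus $\Pi_Lf$ has Lipschitz constant at most $CM\lambda_L^{-1/2}\|f\|_2$. Comparing its value at $z_0$ with $\langle\Pi_Lf,\psi_{z_0}\rangle$ gives

$$|\Pi_Lf(z_0)|\le C\big(Mr\lambda_L^{-1/2}+r^{-q/2}\big)\|f\|_2\le CG\delta\,(\delta/r)^{q/2}.$$

Choose $\delta=cr$ so that the right side is at most $G\delta/4$. The four signs in $f$ sum to zero, so the mean $m$ cancels. Eq. (A.10) and the Cauchy–Schwarz inequality then give

$$(G\delta/4)^2\le|(I-\Pi_L)f(z_0)|^2\le4\sum_{i=1}^4|(I-\Pi_L)(X_{K_i}-m)(z_0)|^2\le32\,\mathbb E\,\mathcal R_L(z_0)^2.$$

Hence $\mathbb E\,\mathcal R_L(z_0)^2\ge cM^2r^2$. This finishes the proof of Theorem 4.1. ∎

### A.8 Proofs of Corollaries 4.1 and 5.1

The upper bound in Corollary 4.1 is Eq. (A.4). The lower bound follows from Eqs. (A.5) and (4.2).

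For Corollary 5.1, every bounded random variable $W$ satisfies

$$(\mathbb E^{(1)}W-\mathbb E^{(2)}W)^2\le4\operatorname{Var}W,$$

where the variance is taken under the mixture. The choice $W=\langle X,h\rangle$ gives $\|h\|_2^4\le4\lambda_{L+1}\|h\|_2^2$. The choice $W=\mathcal R_L(z)$ gives $h(z)^2\le4\,\mathbb E\,\mathcal R_L(z)^2$. Now apply the upper bounds in Eqs. (4.1) and (4.3). ∎
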